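# Optimal delay for detecting small faults without false alarms in linear plug-and-play networks

Claude

*Autonomous unpublished manuscript*

**Technical Report, January 2027**

### Abstract

Plug-and-Play (PnP) fault diagnosis disconnects a subsystem when its diagnoser fires, so thresholds are chosen to exclude false alarms altogether. This paper asks how long a fault much smaller than the uncertainty can stay hidden under that requirement. We consider linear networks with noisy measurements of all states, independent errors with positive density at their known bounds, and a constant additive fault of size $\delta\to0$ present from the start of monitoring. For every such network the least possible mean delay has order $\delta^{-s/(ps+1)}$, where the integers $p\ge0$ and $s\ge1$ are determined by parity relations. If the state is reachable from the process errors, the rescaled delay converges to an explicit exponential law. If each state equation has its own process error and the coefficients are generic, local diagnosers that exchange intervals fire at the same instant as the optimal centralized detector, with probability tending to one. In that setting, a first-order filtered residual with its tightest threshold is slower than every power of $1/\delta$.

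## 1 Introduction

In a Large-Scale System (LSS), a fault in one subsystem can spread through the couplings. Riverso, Boem, Ferrari-Trecate and Parisini [1], building on [2], address this by giving each subsystem a diagnoser and unplugging the subsystem when an alarm occurs. Their Fault Detection (FD) scheme compares a filtered residual with a threshold that no admissible error can cross. When diagnosers share a variable, a consensus rule selects the one with the smallest threshold. They observe that faults below the uncertainty level escape the scheme.

That limitation reflects worst-case errors. In the power network simulation of [1], however, errors are drawn at random within their bounds. Such errors occasionally approach the bounds together, and then even a very small fault can produce data that no healthy system could produce. How long does one have to wait for this? Can a local diagnoser be as quick as one that sees the whole network?

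Earlier work approaches these questions from three sides. Model invalidation [3] and set-membership diagnosis [4] exclude false alarms, and [3] gives horizons within which a fault is detected for *all* admissible errors. Stochastic PnP diagnosis [5] exploits randomness but allows false alarms. Set-membership identification with random errors and tight bounds is studied in [6, 7]. For linear systems whose state is measured *exactly*, the error after $T$ samples is of order $1/T$ up to logarithms [8], and this is optimal [9]. The corresponding detection delay would be $1/\delta$. With both process and measurement errors, we find that the delay can have a much larger or a smaller order.

#### Novelties

For linear networks and constant faults, under Assumption 1 below, we prove the following.

1. We determine the order of the optimal delay for every network (Theorem 1).
2. Under a reachability condition, we find its limit law and a finite bank of tests attaining it (Theorem 2). The best tests are those with the *fewest error terms*, which need not have the smallest thresholds.
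3. For generic networks with a process error in every equation, local diagnosers are asymptotically optimal. Their delay has order $\delta^{-(d+2)}$, where $d$ is the least number of state variables driving a faulty equation (Theorem 3).

To our knowledge these results are new. The classical ingredients are parity relations [10], the splitting of a linear behaviour into controllable and autonomous parts [11], interval fusion [12], and blocking for finitely dependent rare events [13]. The net argument in the Appendix resembles that of [8].

Section 2 defines the problem and Section 3 gives the optimal order. Section 4 constructs optimal detectors, and Section 5 analyzes the residual of [1]. Section 6 treats reconfiguration, Section 7 gives examples, and Section 8 concludes.

**Notation.** We write $a:b=\{a,\dots,b\}$ and $x^+(t)=(\sigma x)(t)=x(t+1)$. A *position* $z$ of a vector sequence is a pair (component, time). The *weight* $\mathrm{wt}(h)$ is the number of nonzero entries of $h$. For finitely supported $h$, we put $\langle h,g\rangle=\sum_z h_zg_z$, and $h_t$ denotes $h$ delayed by $t$. The symbol $\asymp$ means equality up to positive constant factors as $\delta\to0$, with the network fixed.

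## 2 System definition

Stacking the subsystem models gives

$$x^+=Ax+Bu+Ew+\delta\phi,\qquad t\ge0, \tag{1}$$

where $x\in\mathbb R^n$ and the off-diagonal blocks of $A$ are the couplings. The healthy system has $\delta=0$. The faulty system has $\delta>0$ and a fixed $\phi\ne0$. The input $u$ is known and may be any causal function of the measurements.

As in the overlapping decomposition of [1], a variable $x_k$ may be measured by several diagnosers. Let $\mathbb S^k$ be the set of its sensors. Sensor $j\in\mathbb S^k$ reads $Y_j=x_k+\bar\rho_j\rho_j$, with $\bar\rho_j>0$. Setting $y_j=Y_j/\bar\rho_j$ gives

$$y=Cx+\rho. \tag{2}$$

We collect the errors in $\nu=(w,\rho)\in[-1,1]^m$.

**Assumption 1.**

(I) Every $\mathbb S^k$ is nonempty, so $C$ is injective.

(II) All entries of $\nu$ are independent, and their laws do not depend on time.

(III) Each $\nu_z$ has a bounded density on $[-1,1]$ that tends to some $q_z>0$ at both endpoints.

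Uniform errors satisfy (III) with $q_z=1/2$.

**Definition 1.** A record $y(0:T)$, $u(0:T-1)$ is *consistent* if the healthy system can produce it from some $x(0)\in\mathbb R^n$ with errors in $[-1,1]^m$. A detector is *sound* if it never fires on a consistent record. Let $\tau^*$ be the first $T$ at which the record is inconsistent.

Firing at $\tau^*$ is sound, and no sound detector, centralized or distributed, fires earlier.

## 3 The optimal detection delay

### 3.1 Signatures and parity relations

Let $\mathcal B$ be the space of two-sided sequences $b=(b_w,b_\rho)$ such that, for some sequence $e$,

$$e^+=Ae+Eb_w,\qquad Ce+b_\rho=0. \tag{3}$$

These are the changes of the errors that leave the record unchanged. Let $\mathcal B_0$ consist of the finitely supported elements of $\mathcal B$. Let $\mathcal B_{0:T}$ consist of the solutions of (3) on $0:T$, with $b_w(T)$ unconstrained.

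A *signature* is a sequence $f=(f_w,f_\rho)$, polynomial in $t$, such that for some $e$

$$e^+=Ae+Ef_w-\phi,\qquad Ce+f_\rho=0. \tag{4}$$

The set $\mathcal F$ of signatures is affine and shift invariant. It is nonempty because $\sigma-A$ is surjective on polynomial sequences, as one sees by triangularizing $A$.

The faulty record is also produced by the healthy equations with state $x+\delta e$ and errors $\nu+\delta f$. Hence, for any $f\in\mathcal F$,

$$\tau^*>T\iff \exists\, b\in\mathcal B_{0:T}:\ |\nu+\delta f+b|\le1\ \text{ entrywise on }0:T. \tag{5}$$

In particular, $\tau^*$ does not depend on the controller.

**Definition 2.** A *parity relation* is a finitely supported $h$ that annihilates $\mathcal B_0$. Its *response* to $f\in\mathcal F$ is the polynomial $r_{h,f}(t)=\langle h_t,f\rangle$. Put

$$\gamma(f)=\max_{h:\ r_{h,f}\not\equiv0}\Big(\deg r_{h,f}+\frac1{\mathrm{wt}(h)}\Big),\qquad \gamma=\min_{f\in\mathcal F}\gamma(f). \tag{6}$$

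**Lemma 1.** *There is a projection matrix $\Pi$ over $\mathbb A=\mathbb R[\sigma,\sigma^{-1}]$ such that, with $R=I-\Pi$:*

*(i) $\Pi$ maps all sequences into $\mathcal B$, and the finitely supported ones onto $\mathcal B_0$.*

*(ii) $\langle h,g\rangle=\langle h,Rg\rangle$ for every relation $h$ and every sequence $g$. Each component of $Rg$ has the form $t\mapsto\langle h_t,g\rangle$ for a relation $h$.*

*(iii) $\mathcal V=R\mathcal B$ is a finite-dimensional shift-invariant subspace of $\mathcal B$, and $R\mathcal F$ is a finite-dimensional affine subset of $\mathcal F$.*

*(iv) Both extrema in (6) are attained.*

*Proof.* Eliminating $e$ with a left inverse of $C$ gives $\mathcal B=\ker G$ for a matrix $G$ over $\mathbb A$. Identify finitely supported sequences with $\mathbb A^m$. The ring $\mathbb A$ is a principal ideal domain, so $\mathbb A^m/\mathcal B_0\cong G\mathbb A^m$ is free. Thus $\mathcal B_0$ is a direct summand, and we let $\Pi$ be a projection onto it.

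The identity $G\Pi=0$ gives (i). The number $\langle h,\Pi g\rangle$ involves finitely many entries of $g$, so it vanishes for a relation $h$. The rows of $R$ annihilate $\mathcal B_0$. This gives (ii).

Both $G$ and $\Pi$ annihilate $\mathcal V$. The matrix obtained by stacking them is injective on $\mathbb A^m$, so it has a nonzero $m\times m$ minor $\Delta(\sigma)$. Multiplying by the adjugate gives $\Delta(\sigma)v=0$ for $v\in\mathcal V$, so $\dim\mathcal V<\infty$. Moreover $Rf=f-\Pi f\in\mathcal F$ and $R\mathcal F\subseteq Rf+\mathcal V$. This gives (iii).

If all responses to $f$ vanished, then $f=\Pi f\in\mathcal B$, and (3)–(4) would give $\phi=0$. So the maximum is attained by taking the largest degree and then the least weight. Finally, $\gamma(f)$ depends only on $Rf$. Its sublevel sets in $R\mathcal F$ are defined by the vanishing of response coefficients, so they are nested affine subspaces. Only finitely many can be distinct, and $\gamma(f)$ takes finitely many values. ∎

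### 3.2 Clusters of nearly extreme errors

Call the images under $\Pi$ of unit impulses *generators*. They span $\mathcal B_0$. Fix $L$ such that $\Pi$ involves only powers $\sigma^j$ with $|j|\le L/2$.

A finite set of positions is a *cluster* if its successive times differ by at most $L$. Every finite set splits into maximal clusters, and the support of a generator meets at most one of them. Consequently, the restriction of a relation to a maximal cluster of its support is again a relation.

**Lemma 2.** *For each $k$ there is $K_k$ with the following property. Let $Z$ be a finite set whose maximal clusters have at most $k$ elements. Let $g:Z\to\mathbb R$ be annihilated by every relation supported in one of these clusters. Then some $b\in\mathcal B_0$ equals $g$ on $Z$ and satisfies $\|b\|_\infty\le K_k\|g\|_\infty$.*

*Proof.* On one cluster, the restrictions of the generators span the annihilator of the relations supported there. So $g$ agrees on that cluster with a combination of the generators that meet it. There are finitely many clusters of size at most $k$ up to shift, so the coefficients can be bounded by a uniform multiple of $\|g\|_\infty$.

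Add these combinations over the clusters. No generator meets two clusters, and boundedly many generators are nonzero at any position. ∎

Call a position $z$ *$\eta$-critical* if $|\nu_z|>1-\eta$.

**Lemma 3.** *(i) If $h$ has weight $k\geq 1$, then as $\eta\to0$*

$$\mathbb P\big(\langle h,\nu\rangle>\|h\|_1-\eta\big)\sim\frac{\eta^k}{k!}\prod_{h_z\ne0}\frac{q_z}{|h_z|}.$$

*(ii) For fixed $k$, the probability that $0:T$ contains a cluster of at least $k$ $\eta$-critical positions is $O((T+1)\eta^k)$.*

*Proof.* The event in (i) is $\sum_z|h_z|(1-\mathrm{sign}(h_z)\nu_z)<\eta$. This is a simplex at a vertex of the cube, with volume $\eta^k/(k!\prod|h_z|)$. For (ii), the first $k$ positions of a cluster form a cluster. There are $O(T+1)$ of these, and each is critical with probability $O(\eta^k)$. ∎

We can now state the first main result.

**Theorem 1.** *Let Assumption 1 hold, and write $\gamma=p+1/s$ with integers $p\ge0$ and $s\ge1$. Then, for all $A$, $E$ and $\phi\ne0$,*

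$$\mathbb E\tau^*\asymp\delta^{-1/\gamma}=\delta^{-s/(ps+1)}.$$

*Proof.* See Appendix A. ∎

**Remark 1.** By time $T$ the fault displaces the relevant relation by about $\delta T^p$. The displacement is exposed when all $s$ errors in the relation are that close to their bounds. This suggests the balance $T(\delta T^p)^s\approx1$. The theorem shows that combining arbitrarily many relations over the entire record gains nothing in order.

## 4 The Fault Detection Architecture

### 4.1 A finite bank of optimal tests

Assume in this section that $(A,E)$ is reachable. Then $[I-A\ \ E]$ has full row rank, so a constant signature $f$ exists. Every element of $\mathcal B_{0:T}$ also extends to an element of $\mathcal B_0$, by steering $e$ from the origin and back.

It follows that relations annihilate all of $\mathcal B$. The response of $h$ is therefore a constant $r_h$, independent of the signature. So $p=0$, and $s$ is the least weight of a relation with $r_h\ne0$.

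If $h$ is supported in $0:T$, all error sequences that explain the record through the healthy equations give the same value under $h$. Thus $\langle h,\nu+\delta f\rangle$ can be computed from the record, and the test

$$|\langle h,\nu+\delta f\rangle|>\|h\|_1 \tag{7}$$

is sound.

Let $\mathcal H$ contain one representative, up to shift and scaling, of each relation of weight $s$ with $r_h\ne0$. Let $\tau_{\mathcal H}$ be the first $T$ at which (7) holds for a shift of a member of $\mathcal H$ supported in $0:T$.

**Theorem 2.** *Let Assumption 1 hold and let $(A,E)$ be reachable. Then $\mathcal H$ is finite and $\mathbb P(\tau_{\mathcal H}=\tau^*)\to1$ as $\delta\to0$. Both $\delta^s\tau^*$ and $\delta^s\tau_{\mathcal H}$ converge in distribution to the exponential law of rate*

$$\Lambda=\frac1{s!}\sum_{h\in\mathcal H}|r_h|^s\prod_{h_z\ne0}\frac{q_z}{|h_z|}, \tag{8}$$

*and their means converge to $1/\Lambda$.*

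*Proof.* *Step 1: supports.* Let $h\in\mathcal H$. Its support is a cluster, since otherwise one of its pieces would be a lighter relation with nonzero response.

Every relation supported in $\operatorname{supp}h$ is a multiple of $h$. Otherwise, subtracting a multiple of $h$ would give a nonzero relation $h'$ with $r_{h'}=0$. A suitable $h-ch'$ would then be lighter than $h$ and have the same response. Hence $\mathcal H$ is finite, and distinct tests have distinct supports.

*Step 2: the law of $\tau_{\mathcal H}$.* Condition (7) is equivalent to
$$\mathrm{sign}(r_h)\langle h,\nu\rangle>\|h\|_1-\delta|r_h|.$$
By Lemma 3, these probabilities sum over $\mathcal H$ to $(1+o(1))\Lambda\delta^s$. When a test fires, its whole support is $O(\delta)$-critical. Two distinct tests therefore both fire with probability $O(\delta^{s+1})$.

Cut time into blocks of length $\ell=\lceil\delta^{-1/2}\rceil$. By the Bonferroni inequalities, some test contained in a given block fires with probability $(1+o(1))\ell\Lambda\delta^s$. Different blocks are independent. For fixed $\omega>0$, the tests that straddle blocks before time $\omega\delta^{-s}$ have total probability $O(1/\ell)$. Hence
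$$\mathbb P(\delta^s\tau_{\mathcal H}>\omega)\to e^{-\Lambda\omega}.$$
The blocks also give a uniform exponential tail bound. Since $\tau^*\le\tau_{\mathcal H}$, both rescaled times are uniformly integrable.

*Step 3: no sound test fires earlier.* Let $K$ be a constant chosen below. With probability $1-O(\delta)$, no cluster of $s+1$ $K\delta$-critical positions occurs by time $\omega\delta^{-s}$. Work on this event, and take $T\le\omega\delta^{-s}$ with $T<\tau_{\mathcal H}$. Let $Z$ be the set of $K\delta$-critical positions in $0:T$. Define $g$ on each maximal cluster of $Z$ as follows.

- If the cluster is not the support of a test, every relation supported in it has zero response. Put $g=-\delta f$.
- Otherwise it is the support of a test $h$, and we may take $r_h>0$. The test has not fired, so the segment from $\nu$ to the vertex $\mathrm{sign}(h)$ contains a point $\nu'$ with $\langle h,\nu'-\nu\rangle=\delta r_h$. All terms of this sum are nonnegative, so $|\nu'_z-\nu_z|\le\delta r_h/|h_z|$. Put $g=\nu'-\nu-\delta f$, which gives $\langle h,g\rangle=0$.

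By Step 1, Lemma 2 applies to $g$ and yields some $b$. Also $\|g\|_\infty\le c_1\delta$, with $c_1$ independent of $K$. Choose $K=\|f\|_\infty+K_sc_1$.

On $Z$, the sequence $\nu+\delta f+b$ equals $\nu$ or $\nu'$. Off $Z$, we have $|\nu|\le1-K\delta$ and $|\delta f+b|\le K\delta$. Thus (5) gives $\tau^*>T$. It follows that $\limsup\mathbb P(\tau^*\ne\tau_{\mathcal H})\le e^{-\Lambda\omega}$ for every $\omega$, which completes the proof. ∎

### 4.2 Local diagnosers and interval consensus

The bank $\mathcal H$ may involve several subsystems. We now show that generically it does not need more than parent-to-child data.

**Assumption 2.**

(I) $E=\mathrm{diag}(\bar w_1,\dots,\bar w_n)$ with all $\bar w_k>0$, and all $A_{kk}\ne0$.

(II) Regard the nonzero entries of $A$ as independent variables. Every minor that is not identically zero in these variables is nonzero at $A$.

For each sparsity pattern, (II) excludes only a set of measure zero. Let $d_k$ be the number of nonzero entries in row $k$ of $A$, and put $d=\min\{d_k:\phi_k\ne0\}$.

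The diagnosers sharing $x_k$ form the interval

$$I_k(t)=\bigcap_{j\in\mathbb S^k}[Y_j(t)-\bar\rho_j,\ Y_j(t)+\bar\rho_j],$$

which requires one maximum and one minimum. The subsystem that owns $x_k$ fires at time $t+1$ if

$$I_k(t+1)\cap\Big(\sum_lA_{kl}I_l(t)+(Bu(t))_k+[-\bar w_k,\bar w_k]\Big)=\emptyset. \tag{9}$$

It needs only its own model and the intervals of its own and its parents' variables. It does not need $\phi$ or $\delta$. Let $\tau_{\rm loc}$ be the first alarm in the network.

**Theorem 3.** *Let Assumptions 1 and 2 hold. Test (9) never fires for an equation with $\phi_k=0$, and $\mathbb P(\tau_{\rm loc}=\tau^*)\to1$ as $\delta\to0$. The limits of Theorem 2 hold for $\tau_{\rm loc}$, with $s=d+2$ and*

$$\Lambda=\frac1{(d+2)!}\sum_{k:\ d_k=d}|\phi_k|^{d+2}\,\frac{q_{w_k}}{\bar w_k}\,Q_k\prod_{l:\ A_{kl}\ne0}\frac{Q_l}{|A_{kl}|},\qquad Q_l=\sum_{j\in\mathbb S^l}\frac{q_{\rho_j}}{\bar\rho_j}. \tag{10}$$

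*Proof.* The first claim holds because $x_l(t)\in I_l(t)$ for all $l$ and $t$. The same observation shows that (9) is sound.

*Step 1: a weight inequality.* We claim that, for $\xi\in\mathbb R^n$,

$$\xi_k\ne0\ \Longrightarrow\ \mathrm{wt}(\xi)+\mathrm{wt}(A^{\top}\xi)\ge d_k+1. \tag{11}$$

Let $J=\operatorname{supp}\xi\setminus\{k\}$ and $U=\{l:A_{kl}\ne0,\ (A^\top\xi)_l=0\}$. On the columns $U$, row $k$ lies in the span of the rows $J$.

Suppose that the submatrix $A_{J,U}$ has rank $r<|U|$. Take a nonzero minor of order $r$, and border it with row $k$ and a further column $l\in U$. The variable $A_{kl}$ has a nonzero cofactor in the new minor. By Assumption 2-(II) that minor is nonzero, which contradicts the span property. Hence $|J|\ge|U|$, and the left side of (11) is at least $|J|+1+d_k-|U|\ge d_k+1$.

Assumption 2 also makes $A$ invertible, because its determinant contains the monomial $\prod_k A_{kk}$.

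*Step 2: the lightest relations.* The elements of $\mathcal B_0$ are $(E^{-1}(e^+-Ae),-Ce)$ with $e$ finitely supported. So the relations are exactly the finitely supported $h=(E\xi,h_\rho)$ satisfying

$$C^\top h_\rho(t)=\xi(t-1)-A^\top\xi(t).$$

The signature $(E^{-1}\phi,0)$ gives $r_h=\sum_t\xi(t)^\top\phi$. Each sensor reads one variable, so $\mathrm{wt}(h_\rho(t))\ge\mathrm{wt}(\xi(t-1)-A^\top\xi(t))$.

If $r_h\ne0$, choose $k$ and $t_0$ with $\phi_k\xi_k(t_0)\ne0$. By the triangle inequality for weights and (11), the entries of $h_w(t_0-1)$, $h_w(t_0)$ and $h_\rho(t_0)$ contribute at least $d_k+1$ to the weight.

Let $t_-$ and $t_+$ be the first and last times at which $\xi\ne0$. Then $h_\rho(t_++1)$ contributes at least $\mathrm{wt}(\xi(t_+))\ge1$ more. Thus $\mathrm{wt}(h)\ge d_k+2$, and the inequality is strict in each of these cases:

- $t_+>t_0$, because $h_w(t_+)\ne0$;
- $t_-<t_0$, because $C^\top h_\rho(t_-)=-A^\top\xi(t_-)\ne0$;
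- $\mathrm{wt}(\xi(t_+))\ge2$.

Equality therefore holds exactly when $\xi$ is a single impulse and $h_\rho$ uses one sensor for $x_k(t_0+1)$ and one for each $x_l(t_0)$ with $A_{kl}\ne0$. This gives $s=d+2$.

*Step 3: the rate.* Normalize $\xi_k(t_0)=1$. The response is $\phi_k$, and the entries of $h$ have magnitudes $\bar w_k$, $\bar\rho_j$ and $|A_{kl}|\bar\rho_{j_l}$, where $j$ and $j_l$ are the chosen sensors. Summing (8) over these choices gives (10).

If one of these tests fires, so does (9), because $I_l$ lies in the interval of each of its sensors. Hence $\tau^*\le\tau_{\rm loc}\le\tau_{\mathcal H}$, and Theorem 2 applies. ∎

**Remark 2.** Formula (10) measures what sharing variables achieves. Giving every variable $N$ identical independent sensors instead of one divides the mean delay asymptotically by $N^{d+1}$. It does not change the exponent.

## 5 Detectability Analysis of the Filtered Residual

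Consider the estimator of [1] for a non-shared variable $x_k$, with linear dynamics, one sensor per variable and filter parameter $0<\lambda<1$. Start it at the first measurement. Its residual obeys

$$\epsilon^+=\lambda\epsilon+\zeta+\delta\phi_k,\qquad\epsilon(0)=0,\qquad \zeta=\bar w_kw_k+\bar\rho_k\rho_k^+-\sum_lA_{kl}\bar\rho_l\rho_l .$$

Put $\bar\zeta=\bar w_k+\bar\rho_k+\sum_l|A_{kl}|\bar\rho_l$. The threshold of [1] becomes $\bar\epsilon^+=\lambda\bar\epsilon+\bar\zeta+2\lambda\bar\rho_k$. By induction, it is never crossed when $\delta|\phi_k|\le2\lambda\bar\rho_k$. The next result shows that removing all of its slack does not restore a polynomial delay.

**Proposition 1.** *Let Assumptions 1 and 2-(I) hold, and let $\phi_k\ne0$. Let $\tau_\lambda$ be the first time $|\epsilon(t)|$ exceeds its largest possible healthy value at time $t$. Put $\chi=d_k+1$ if $\lambda\ne A_{kk}$, and $\chi=d_k$ otherwise. Then, as $\delta\to0$,*

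$$\log\mathbb E\tau_\lambda\sim\Gamma:=\frac{\chi\log^2(1/\delta)}{2\log(1/\lambda)}.$$

*Proof.* Take $\phi_k>0$; the other sign is symmetric. Write
$$\epsilon(t)=\langle h,\nu\rangle+\delta\phi_k\frac{1-\lambda^t}{1-\lambda},$$
where $h$ depends on $t$. The threshold is $\|h\|_1$. With $D_z=1-\mathrm{sign}(h_z)\nu_z\in[0,2]$, an alarm means

$$\sum_z|h_z|D_z<\delta\phi_k\frac{1-\lambda^t}{1-\lambda}. \tag{12}$$

The coefficient of $\rho_k(t)$ is $\bar\rho_k$. At time $t-1-j$, for $0\le j\le t-2$, the coefficients are $\lambda^j$ times
$$\bar w_k,\qquad(\lambda-A_{kk})\bar\rho_k,\qquad-A_{kl}\bar\rho_l\quad(l\ne k).$$
Exactly $\chi$ of these are nonzero. The coefficients at time $0$ are $O(\lambda^t)$.

Let $J=\lceil\log(1/\delta)/\log(1/\lambda)\rceil$. An alarm at time $t\geq1$ requires $\rho_k(t)$ to be $O(\delta)$-critical, so an alarm by time $J+1$ has probability $O(J\delta)$. At each later time, (12) has probability at most
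$$\prod_{j<J}(c_1\delta\lambda^{-j})^\chi=e^{-\Gamma+O(J)}.$$
A union bound gives $\mathbb E\tau_\lambda\ge e^{\Gamma-O(J)}$.

Conversely, choose $J'=J+O(1)$ such that the lags $j\ge J'$ contribute at most $\delta\phi_k/2$ to the left side of (12). Then (12) holds if each of the remaining $O(J)$ positions satisfies $D_z<\min\{1,c_2\delta/(J|h_z|)\}$, for a small constant $c_2$. This event has probability at least $e^{-\Gamma-O(J\log J)}$. Its copies on disjoint windows of length $J'+2$ are independent, so $\mathbb E\tau_\lambda\le e^{\Gamma+O(J\log J)}$. ∎

The squared logarithm is the classical small-deviation behaviour of geometrically weighted sums; see [14].

## 6 Reconfiguration strategy

### 6.1 Subsystem unplugging

Under Assumptions 1 and 2, an alarm from (9) always comes from a faulty subsystem, even if several subsystems are faulty. Unplugging on an alarm therefore never removes a healthy one.

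Suppose that unplugging deletes the corresponding rows and columns of $A$ and $E$, and leaves each remaining variable with a sensor. Assumption 2 passes to principal submatrices, so Theorem 3 holds in every resulting fixed configuration. The neighbours only delete terms from (9) and sensors from the intersections.

### 6.2 Subsystem plugging-in

A plug-in reverses these changes. If the enlarged network satisfies Assumptions 1 and 2, each new variable entering equation $k$ adds one to the delay exponent for a fault confined to that equation. This happens however weak the new coupling is, and no sound centralized detector avoids it. For a weak coupling, the asymptotic regime begins only at correspondingly small $\delta$.

## 7 Examples

Each variable has one sensor in this section. In the reachable case, a single relation of weight $k$ with nonzero response, tested at every instant, has mean delay $\asymp\delta^{-k}$. This follows from Lemma 3, using a union bound and disjoint shifts.

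### 7.1 Smaller thresholds can be slower

Let $x^+=ax+\bar ww+\delta$ with $0<a<1$. The residual $Y(t+\ell)-a^\ell Y(t)$ has weight $\ell+2$ and response $(1-a^\ell)/(1-a)$. Its tight threshold divided by its response is

$$\bar w+\bar\rho\,(1-a)\frac{1+a^\ell}{1-a^\ell}.$$

This decreases strictly with $\ell$, while the order $\delta^{-(\ell+2)}$ of the mean delay increases. For small faults, ranking these residuals by threshold exactly reverses their ranking by speed.

### 7.2 Identical subsystems

Take $E=I$, nonzero $a$ and $c$, and $N\ge4$ parents $x_l^+=ax_l+w_l$, $l\in3:N+2$. Add two identical children, of which the first is faulty:

$$x_1^+=ax_1+c\sum_{l\ge3}x_l+w_1+\delta,\qquad x_2^+=ax_2+c\sum_{l\ge3}x_l+w_2 .$$

The local test has weight $N+3$. Subtracting the two equations gives a relation of weight $6$. Hence $\mathbb E\tau^*=O(\delta^{-6})$, whereas $\mathbb E\tau_{\rm loc}\asymp\delta^{-(N+3)}$. So Assumption 2-(II) cannot be dropped.

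The early alarm does not say which child to unplug. Suppose a rule must never blame subsystem 1 when subsystem 2 alone has a fault, possibly time varying. That rule must wait until the record with subsystem 2 removed is inconsistent. The reduced network satisfies Assumption 2, since each of its minors is zero or a single monomial. By Theorem 3, the wait has order $\delta^{-(N+3)}$.

### 7.3 A leak in a network of tanks

Let $M\ge2$ tanks exchange uncertain flows along a connected graph. Then $A=I$ and $E$ is an incidence matrix. Let the fault have net flow $\Phi=\mathbf 1^\top\phi\ne0$.

Every element of $\mathcal B_0$ has $\mathbf 1^\top e=0$, so summing the level errors gives a relation of weight $M$. By (4), its response to every signature has degree one. Hence $\gamma\ge1+1/M$.

For the reverse inequality, take $e(t)=-t\Phi\mathbf 1/M$ and a constant $f_w$ with $Ef_w=\phi-\Phi\mathbf 1/M$. The leading coefficient of this signature is $v=(0,\Phi C\mathbf 1/M)$.

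A relation $h$ of weight less than $M$ omits the sensor of some tank. Let $e'$ be the zero-sum vector equal to $-\Phi/M$ at all other tanks. The constant sequence $(0,-Ce')$ agrees with $v$ on $\operatorname{supp}h$. On any finite window it also agrees with an element of $\mathcal B_0$, because $e'\in\operatorname{im}E$. Thus $\langle h,v\rangle=0$, and $h$ has a constant response. Therefore $\gamma=1+1/M$ and

$$\mathbb E\tau^*\asymp\delta^{-M/(M+1)}.$$

## 8 Concluding Remarks

In linear networks satisfying Assumption 1, every nonzero constant fault is eventually detected without false alarms. The order of the optimal delay is set by the growth and the weight of parity relations. Under Assumption 2, one-step interval tests attain the centralized optimum asymptotically, and they continue to do so after unplugging.

The results are asymptotic for a fixed network, and they require tight error bounds. In the reachable case, (5) shows that inflating all bounds hides sufficiently small faults forever. The nonlinear dynamics and state-dependent faults allowed in [1] are not covered here.

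## Appendix A. Proof of Theorem 1

### A.1 Lower bound

Choose $f$ with $\gamma(f)=\gamma$, and replace it by $Rf$. By Lemma 1 the responses are unchanged, and $f$ now has degree at most $p$. Let $v$ be its coefficient of $t^p$, viewed as a constant sequence. The coefficient of $t^p$ in $r_{h,f}$ is $\langle h,v\rangle$. So $\langle h,v\rangle=0$ for every relation of weight less than $s$.

Put $T=\lfloor\omega\delta^{-1/\gamma}\rfloor$ and $\eta=K\delta T^p$. Let $Z$ be the set of $\eta$-critical positions in $0:T$. By Lemma 3, all its clusters have fewer than $s$ elements, except with probability
$$O(T\eta^s)=O(K^s\omega^{\gamma s}).$$

On a maximal cluster beginning at time $t_0$, set $g=-\delta t_0^pv$. Lemma 2 gives $b\in\mathcal B_0$ equal to $g$ on $Z$, with $\|b\|_\infty\le K_s\|v\|_\infty\delta T^p$. Choose $K$, independently of $\omega$ and $\delta$, so that $|\delta f+b|\le\eta$ on $0:T$. The inequalities in (5) then hold off $Z$.

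If $p=0$, then $\delta f+b=0$ on $Z$, so they hold there too. If $p\ge1$, the clusters have bounded duration, so $|\delta f+b|\le\eta'=c_1\delta T^{p-1}$ on $Z$. The probability that some position in $0:T$ is $\eta'$-critical is
$$O(\delta T^p)=O(\omega^\gamma T^{-1/s})\to0.$$
Outside this event the inequalities also hold on $Z$.

For a small fixed $\omega$ and all small $\delta$, we obtain $\mathbb P(\tau^*>T)\ge1/2$. Hence $\mathbb E\tau^*\ge T/2$.

### A.2 Upper bound

It suffices to prove $\mathbb P(\tau^*>T)\le1/2$ for $T=\lceil\omega\delta^{-1/\gamma}\rceil$, with $\omega$ large and $\delta$ small. Indeed, a consistent record is consistent on each of its disjoint blocks of length $T+1$. By (5) and shift invariance of $\mathcal F$, these events are independent and equally likely. This gives $\mathbb E\tau^*\le2(T+1)$.

*Step 1: finitely many relations suffice.* Consider the pairs $(h,j)$ with $h$ a nonzero relation and $j+1/\mathrm{wt}(h)\ge\gamma$. The coefficient of $t^j$ in $r_{h,f}$ is an affine function on the finite-dimensional space $R\mathcal F$. By (6), these functions have no common zero. Hence the constant $1$ is a finite linear combination of them.

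So there are a finite family $\mathcal G$ of such pairs and $c_0>0$ with the following property: every $f\in\mathcal F$ has a pair in $\mathcal G$ whose coefficient has modulus at least $c_0$.

*Step 2: the form of a healthy explanation.* Suppose $\tau^*>T$. Fix $f\in\mathcal F$ and take $b$ as in (5). Its state $e(n)$ lies in
$$X=\operatorname{im}A^n+\sum_{i<n}A^i\operatorname{im}E.$$
Since $X=AX+\operatorname{im}E$, the trajectory can be continued backward from time $n$ indefinitely. It can also be continued forward. We may therefore assume that $b\in\mathcal B$ and that $g=\delta f+b$ satisfies

$$|\nu+g|\le1\quad\text{on }n:T. \tag{13}$$

The sequence $Rg$ lies in the fixed, finite-dimensional, shift-invariant space $\mathcal V+\mathbb R\,Rf$. Hence
$$(Rg)(t)=\sum_\mu\pi_\mu(t)\mu^t,$$
where $\mu$ ranges over a fixed finite set of nonzero numbers and the $\pi_\mu$ are polynomials of bounded degree. Each term is obtained from $Rg$ by applying a fixed polynomial in $\sigma$.

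By (13), $|g|\le2$ on $n:T$. So every term is bounded by a constant on $L':T-L'$, for a fixed $L'$. Terms with $|\mu|<1$ decay from the left end of this interval, and terms with $|\mu|>1$ decay from the right end. On $J=\mathbb Z\cap[T/3,2T/3]$, and within bounded distance of it, all these terms are $O(\theta^T)$ for a fixed $\theta<1$.

The term $\pi_1$ equals $\delta Rf$ plus a polynomial element of $\mathcal V\subseteq\mathcal B$. So $\pi_1=\delta\tilde f$ for some $\tilde f\in\mathcal F$. Take the pair $(h,j)\in\mathcal G$ that Step 1 assigns to $\tilde f$. By Lemma 1-(ii), for $t\in J$,

$$\langle h_t,g\rangle=\psi_c(t)+O(\theta^T),\qquad\psi_c(t)=\sum_{|\mu|=1}\sum_ic_{\mu i}\,(t/T)^i\mu^t,\qquad\|c\|\ge c_0\delta T^j. \tag{14}$$

Here $c$ lies in a fixed finite-dimensional Euclidean space of conjugate-symmetric coefficient vectors.

*Step 3: all explanations are excluded at once.* As $T\to\infty$, the average of $\psi_c^2$ over $J$ converges to
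$$3\sum_{|\mu|=1}\int_{1/3}^{2/3}\Big|\sum_ic_{\mu i}r^i\Big|^2dr,$$
uniformly on $\|c\|=1$. The cross terms vanish by summation by parts. The limit is positive definite, and $|\psi_c|=O(\|c\|)$ on $J$.

Hence there is $\kappa>0$ such that, for large $T$, every unit vector $c$ has $|\psi_c(t)|\ge3\kappa$ for at least $\kappa T$ times in $J$. Choose a finite set $\mathcal C$ of unit vectors, independent of $T$, such that every unit $c$ has some $c'\in\mathcal C$ with $|\psi_c-\psi_{c'}|\le\kappa$ on $J$.

Fix $c'\in\mathcal C$ and $(h,j)\in\mathcal G$, and put $\eta=\kappa c_0\delta T^j$. Among the times with $|\psi_{c'}(t)|\ge3\kappa$, select at least $c_2T$ for which the supports of $h_t$ are disjoint. At these times the events

$$\mathrm{sign}(\psi_{c'}(t))\,\langle h_t,\nu\rangle>\|h\|_1-\eta \tag{15}$$

are independent. By Lemma 3, each has probability at least $c_3\min(1,\eta)^{\mathrm{wt}(h)}$. Since $j+1/\mathrm{wt}(h)\ge\gamma$,

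$$T\min(1,\eta)^{\mathrm{wt}(h)}\ge\min\big\{T,\ (\kappa c_0\omega^\gamma)^{\mathrm{wt}(h)}\big\}.$$

Take $\omega$ large and then $\delta$ small. With probability at least $1/2$, every element of the finite set $\mathcal C\times\mathcal G$ has a selected time at which (15) holds.

Suppose that $\tau^*>T$ on this event. Take $(h,j)$ and $c$ from (14), choose $c'\in\mathcal C$ approximating $c/\|c\|$, and take a selected time $t$ satisfying (15). Then

$$\mathrm{sign}(\psi_{c'}(t))\,\langle h_t,\nu+g\rangle>\|h\|_1-\eta+2\kappa\|c\|-O(\theta^T)\ge\|h\|_1+\eta-O(\theta^T).$$

We have $\eta\ge\kappa c_0\delta$, while $\theta^T$ is smaller than every power of $\delta$. So the right side exceeds $\|h\|_1$ for small $\delta$, contradicting (13). Therefore $\mathbb P(\tau^*>T)\le1/2$. ∎
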